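# Self-Tuned Confidence-Budget Matching for Budgeted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward feedback is often scarcer than interaction. We study episodic reinforcement learning in which the number of reward queries must stay below a budget $B(t)$, and an adaptive adversary chooses both the budget and the initial states. The Confidence-Budget Matching (CBM) algorithm of Efroni et al. (2021) handles this model and exploits sparse rewards, but it must be told the sparsity level. We give an algorithm that needs no such information and has regret

$$\tilde O\Big(m\sum_{t=1}^T\min\Big\{1,\ \sqrt{\tfrac{SAH}{t}}+\sqrt{\tfrac{L}{B(t)}}+\tfrac{SAH}{B(t)}\Big\}\Big).$$

Here $L$ is the number of rewarding state-action-step triples, and $m\le\min\{H,L\}$ is the largest number of them on one trajectory. Compared with CBM, the factor $H$ in front of each term becomes $m$, and an additive term $H^3S^2A$ disappears. We also prove a lower bound that matches this rate up to logarithmic factors, for every number of episodes and every budget sequence, under a standard condition on the horizon.

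## 1 Introduction

The theory of tabular reinforcement learning (RL) with full reward feedback is nearly complete. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, the optimal regret is of order $\sqrt{SAH^3T}$ (Azar et al., 2017; Domingues et al., 2021). This rate can be reached without a burn-in period (Zhang et al., 2024) and, for large $T$, without logarithmic factors (Zamir et al., 2026).

Less is known when rewards have to be requested, for example from a human annotator. Efroni et al. (2021) modeled this situation by a non-decreasing limit $B(t)$ on the number of queries made in the first $t$ episodes. Their Confidence-Budget Matching (CBM) principle queries a reward when its confidence interval exceeds a threshold computed from the budget. Their main RL result (Theorem 5 there) is the regret bound

$$\tilde O\Big(H\sqrt{SAHT}+H^3S^2A+H\sum_{t=1}^T\Big(\sqrt{\tfrac{L}{B(t)}}+\tfrac{SAH}{B(t)}\Big)\Big),\tag{1}$$

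where $L$ is a *known* bound on the number of triples $(s,a,h)$ with nonzero reward. To our knowledge, (1) is still the best guarantee for this model. No matching RL lower bound was given, and adaptation to an unknown $L$ was posed as an open problem. This leads to the question we study:

> *What is the optimal regret under a query budget, and can it be reached without knowing the structure of the reward?*

We answer both parts up to logarithmic factors. We first prove lower bounds that account for each of the three $T$-dependent terms of (1), with $H$ replaced by the number $m$ of rewards that one trajectory can collect. We then introduce a query rule that infers its threshold from its own past spending. Combined with a planner that is optimistic only about rewards it is willing to query, the rule improves on (1) in three ways:

1. The sparsity need not be known, and $L$ is replaced by the total reward variance, which is at most $L/4$.
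2. The factor $H$ in front of each term is replaced by $m$, which also need not be known. In goal-reaching problems, this saves a factor of $H$.
3. The term $H^3S^2A$, which exceeds the first term of (1) for all $T<S^3AH^3$, is removed.

## 2 Preliminaries

**Episodic Reinforcement Learning.** Let $\mathcal X=\mathcal S\times\mathcal A\times[H]$ and $X=SAH$. Playing a triple $x=(s,a,h)$ produces a next state drawn from $P(\cdot|x)$ and, independently, a reward drawn from a law $\nu_x$ on $[0,1]$ with mean $r(x)$ and variance $\sigma^2(x)$. In episode $t$, the agent sees an initial state $s_{t,1}$, chooses a deterministic policy $\pi_t$, and observes the trajectory $\omega_t=(x_{t,1},\dots,x_{t,H})$. With the usual value functions, its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).$$

**Sequential Budgeted Learning.** The reward of a visited triple is revealed only if the agent queries it. At most $B(t)$ queries may be made in episodes $1,\dots,t$. The budget is non-negative and non-decreasing. An adversary who sees the past announces $B(t)$ and $s_{t,1}$ at the start of episode $t$. We let $\mathcal F_{t-1}$ denote the history up to and including this announcement.

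**Reward Structure.** A *path* of $P$ is a sequence of triples at consecutive steps, starting at any step, whose transitions all have positive probability. For $g:\mathcal X\to\mathbb R$, we write $g(\omega)=\sum_{x\in\omega}g(x)$. Let $\mathcal L=\{x:r(x)>0\}$, which we assume is nonempty, and define

$$L=|\mathcal L|,\qquad \Sigma=\sum_x\sigma^2(x),\qquad m=\max_\omega|\omega\cap\mathcal L|,\qquad \rho=\Big\lceil\max_\omega\sum_{x\in\omega}\max\operatorname{supp}\nu_x\Big\rceil,$$

where $\omega$ ranges over paths of $P$. Thus $\rho$ bounds the return, $1\le\rho\le m\le\min\{H,L\}$, and $\Sigma\le L/4$. Our algorithm knows none of these quantities.

**General Notations.** We write $Pf(x)=\sum_{s'}P(s'|x)f(s')$ and $[z]_+=\max\{z,0\}$. The divergence between Bernoulli laws is $\mathrm{kl}(p,q)$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,T$ and $1/\delta$.

## 3 Lower Bounds for Budgeted Reinforcement Learning

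We begin with the limits of the model. In this section, $m$ and $L$ are given integers, and $\mathcal M(m,L)$ is the class of MDPs with at most $L$ rewarding triples, at most $m$ of which lie on any path. We assume

$$S\ge4,\qquad A\ge2,\qquad H\ge4m\lceil\log_AS\rceil,\qquad 2m\le L\le X.\tag{2}$$

As in Domingues et al. (2021), the condition on $H$ leaves enough time to reach all states. The bounds use a fixed initial state. They hold even for agents that know $m$, $L$, $T$ and the whole budget sequence. The two propositions are proved in Appendix A.

The first bound is the cost of learning the transitions. It rescales the known construction for unbudgeted RL.

**Proposition 1.** *Assume (2). For every agent and every $T$, some MDP in $\mathcal M(m,L)$ gives*
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{mT}{100}\min\Big\{1,\sqrt{\frac XT}\Big\}.$$

The second is the cost of the budget. Its two terms come from comparing nonzero rewards and from locating them.

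**Proposition 2.** *Assume (2). For every agent that makes at most $B$ queries in $T$ episodes, some MDP in $\mathcal M(m,L)$ gives*
$$\mathbb E[\mathrm{Reg}(T)]\ge2^{-15}\,mT\min\Big\{1,\sqrt{\frac LB}+\frac XB\Big\}.$$

To combine the two, define
$$\mathcal R(T)=m\sum_{t=1}^T\min\Big\{1,\sqrt{\frac Xt}+\sqrt{\frac L{B(t)}}+\frac X{B(t)}\Big\}.$$

**Corollary 3.** *Assume (2) and fix a non-decreasing budget sequence. For every agent that respects it and every $T$, some MDP in $\mathcal M(m,L)$ gives $\mathbb E[\mathrm{Reg}(T)]\ge2^{-16}\mathcal R(T)/(1+\log T)$.*

*Proof.* We use the harmonic averaging of Efroni et al. (2021). Let $z_t$ be the $t$-th minimum in $\mathcal R(T)$, and let $t^*$ maximize $tz_t$. The better of the two propositions at horizon $t^*$ gives an instance with $\mathbb E[\mathrm{Reg}(T)]\ge\mathbb E[\mathrm{Reg}(t^*)]\ge2^{-16}mt^*z_{t^*}$. Moreover, $\sum_tz_t\le t^*z_{t^*}\sum_t1/t$. ∎

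**Example 1 (Budget Profiles).** Theorem 1 below attains $\mathcal R(T)$, so the following rates are tight up to logarithmic factors.

- **Fixed budget.** A long-run regret of $\epsilon m$ per episode takes $B\asymp L/\epsilon^2+X/\epsilon$ queries.
- **Linear budget.** If $B(t)=\epsilon t$, the regret is $m\min\{T,\sqrt{XT}+\sqrt{LT/\epsilon}+X/\epsilon\}$.
- **Sufficient budget.** If $B(t)\ge Lt/X+\sqrt{Xt}$, the regret is $m\min\{T,\sqrt{XT}\}$, as with full feedback.

## 4 The Self-Tuned Matching Principle

### 4.1 The Query Rule

CBM predicts how many queries a given threshold will cost, and this prediction depends on $L$. We instead measure how many queries the threshold has cost so far.

Suppose that each triple has a confidence width $w_t(x)$ at the start of episode $t$. Let $C_t(\epsilon)$ be the number of queries made before episode $t$ whose width, at the time of the query, was at least $\epsilon$. Set
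$$\kappa_t=\log_2(2+B(t)),\qquad\tilde B(t)=B(t)/\kappa_t.$$
Call a threshold $\epsilon\in\{2^{-k}:k=1,\dots,\lfloor\kappa_t\rfloor\}$ *affordable* if $C_t(\epsilon)+H\le\tilde B(t)$. Define
$$\tau_t=\text{the smallest affordable threshold},\qquad\mathcal Q_t=\{x:w_t(x)\ge\tau_t\}.\tag{3}$$
If no threshold is affordable, set $\tau_t=1$ and $\mathcal Q_t=\emptyset$. The agent queries exactly the visited triples that belong to $\mathcal Q_t$.

**Lemma 4 (Budget Constraint).** *For arbitrary widths and every $T$, rule (3) makes at most $B(T)$ queries in the first $T$ episodes.*

*Proof.* Fix $k\ge1$, and let $t\le T$ be the last episode with $\tau_t=2^{-k}$, if there is one. Every earlier query made under this threshold is counted in $C_t(2^{-k})$, and episode $t$ adds at most $H$ more. So this threshold accounts for at most $\tilde B(t)$ queries. Since $z/\log_2(2+z)$ is increasing, $\tilde B(t)\le\tilde B(T)$. At most $\kappa_T$ values of $k$ occur. ∎

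### 4.2 Reinforcement Learning

Fix $\delta\in(0,1)$ and let
$$\ell_t=3\log(8Xt/\delta),\qquad\gamma_t=\min\big\{\tfrac16,\ \ell_t\sqrt{X/t}\big\}.$$

**Estimates.** Following Zhang et al. (2024), we split the transition samples of each triple into batches. Batch $j\ge0$ consists of samples $2^j,\dots,2^{j+1}-1$. The queried rewards are split in the same way, according to their own count. Episode $t$ uses only the last complete batch of each kind.

Let $n_t(x)$ and $\hat P_t(\cdot|x)$ be the size and empirical law of that transition batch. Let $n^q_t(x)$, $\hat r_t(x)$ and $\hat v_t(x)$ be the size, mean and unbiased sample variance of that reward batch. We use three conventions:

- Without a transition batch, $n_t(x)=1$ and $\hat P_t$ ends the episode at $x$. All value functions are zero once the episode has ended.
- Without a reward batch, $n_t^q(x)=1$ and $\hat r_t(x)=0$.
- If $n_t^q(x)=1$, then $\hat v_t(x)=0$.

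The width and the bonus are
$$w_t(x)=\sqrt{\frac{2\hat v_t(x)\ell_t}{n_t^q(x)}}+\frac{5\ell_t}{n_t^q(x)},\qquad b_t(x)=\frac{4\ell_t}{n_t(x)}+\frac{4\ell_t\mathbf 1\{x\in\mathcal Q_t\}}{n_t^q(x)}.$$

**Planning.** We estimate the scale of the return by $M_1=1$ and
$$M_t=\Big\lceil\max\Big\{M_{t-1},\ \hat r_{t-1}(\omega_{t-1}),\ \max_{\omega\text{ path of }\hat P_t}\hat r_t(\omega)\Big\}\Big\rceil.\tag{4}$$
Paths of $\hat P_t$ are paths of $P$, so $M_t\le\rho$ almost surely. With $\eta_t=\gamma_t/M_t$ and $U_{t,H+1}=0$, we compute
$$U_{t,h}(s)=\min\Big\{1,\ \max_a\big(\eta_t\hat r_t+8b_t+\hat P_tU_{t,h+1}\big)(s,a,h)\Big\}.\tag{5}$$
Each of (4) and (5) takes one pass of dynamic programming.

> **Algorithm 1: Self-Tuned CBM (ST-CBM)**
>
> **Require:** $\delta\in(0,1)$. **For** $t=1,2,\dots$:
> 1. Observe $B(t)$ and $s_{t,1}$.
> 2. Compute $\mathcal Q_t$ by (3), $M_t$ by (4), and $U_t$ by (5).
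> 3. Play a policy $\pi_t$ that attains the inner maximum in (5).
> 4. Query the visited triples in $\mathcal Q_t$ and update the batches.

**Theorem 1 (ST-CBM).** *For any adaptively chosen initial states and non-decreasing budgets, ST-CBM never exceeds the budget. With probability at least $1-\delta$, for all $T\ge1$,*
$$\mathrm{Reg}(T)\le2000\,\rho\,\ell_T\sqrt{SAHT}+9m\sum_{t=1}^T\min\bigg\{1,\ 12\sqrt{\frac{\Sigma\,\ell_t}{\tilde B(t)}}+\frac{129\,SAH\,\ell_t}{\tilde B(t)}\bigg\}.$$

The regret is also at most $mT$, and replacing $B(t)$ by $\min\{B(t),Xt\}$ only increases the bound. Hence $\mathrm{Reg}(T)=\tilde O(\mathcal R(T))$. Taking $\delta=1/T$ and comparing with Corollary 3, a single algorithm is minimax optimal, up to logarithmic factors, on all classes satisfying (2).

Suppose that only $L\ge2$ is constrained, as in (1), and let $d=\lceil\log_AS\rceil\le H/4$. Corollary 3 then applies with $m=\lfloor\min\{L/2,H/(4d)\}\rfloor$. Up to logarithmic factors, the minimax rate in this case is therefore $\mathcal R(T)$ with $m=\min\{H,L\}$.

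The full proof of Theorem 1 is in Appendix B. We outline it here.

*Proof sketch.* **Budget analysis.** Feasibility is Lemma 4. Concentration gives $C_t(\epsilon)=\tilde O(\Sigma/\epsilon^2+X/\epsilon)$. Unless $\tau_t$ is the finest threshold, $\tau_t/2$ is unaffordable. Either way, $\tau_t$ is at most of order $\sqrt{\Sigma\ell_t/\tilde B(t)}+X\ell_t/\tilde B(t)$.

**Regret analysis.** Outside $\mathcal Q_t$, the planner uses $\hat r_t$ with no reward bonus. This estimate is exact outside $\mathcal L$, so these triples contribute an error of at most $m\tau_t$ per path. Adding the width at every step would give only $H\tau_t$.

For the transitions, we compare the operator $P$ with $f\mapsto\log\hat P_te^f$, and $\hat P_t$ with $f\mapsto\log Pe^f$. The errors of these one-sided comparisons are of order $1/n_t(x)$ and contain no variance term. For the second comparison, this holds after summation over triples, by the counting method of Zhang et al. (2024). Unrolling both comparisons bounds the regret of episode $t$ by $O(\rho\gamma_t+m\tau_t+\rho\bar Y_t/\gamma_t)$, where the exploration costs $\bar Y_t$ sum to $O(X\ell_T^2)$. The choice of $\gamma_t$ balances the first and last terms.

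**Remark 1.** If $B(t)$ is revealed only after episode $t$ is played, run the algorithm with $B(t-1)$, where $B(0)=0$. The bound grows by at most $9m$.

## 5 Related Work

**Sequential Budgeted Learning (Efroni et al., 2021).** This is the closest work. The model, the thresholding of confidence widths, and the use of empirical variances to exploit sparsity all come from it. Merlis et al. (2021) give problem-dependent bounds for multi-armed bandits with queried rewards. Our division of the budget among dyadic scales resembles the classify-and-select method of competitive analysis (Awerbuch et al., 1994).

**RL without Burn-in (Zhang et al., 2024).** With full feedback, this work obtains regret $O(\sqrt{SAH^3T}\log^{5/2}(SAHT/\delta))$ for all $T$. Its doubling batches and its union bound over "profiles" of batch sizes underlie our Lemma 9. When queries are unlimited, Theorem 1 lowers the exponent $5/2$ to $1$ and replaces one factor $H$ by the unknown $\rho$. Zanette and Brunskill (2019) also adapt to an unknown return bound, but with additive terms polynomial in $H$.

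For known rewards, Zamir et al. (2026) obtain expected regret $O(\sqrt{SAH^3T}+H^3S^2A\log^2T)$. For dense rewards and large $T$, this is smaller than our bound by a logarithmic factor. None of these works has a query budget.

**Bonuses of Order $1/n$ (Lee and Oh, 2025).** Lee and Oh showed that such bonuses give approximate optimism and minimax regret, up to a burn-in term quadratic in $S$. Ménard et al. (2021) had used them for pure exploration. Our planner builds on this idea. We analyze it through the exponential Bellman operator of risk-sensitive control (Howard and Matheson, 1972).

**Other Models of Limited Feedback.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and paid observations (Seldin et al., 2014) concern problems without dynamics. Kong and Yang (2022) query rewards after a reward-free exploration phase, under a margin condition. They bound the quality of the final policy and not the regret.

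## 6 Summary and Discussion

We determined the minimax regret of budgeted tabular RL up to logarithmic factors, under condition (2). Our algorithm knows neither the reward structure nor the future budget, while our lower bound allows the agent to know both. In the minimax sense, such knowledge is therefore worth at most logarithmic factors. Several questions remain.

**Logarithmic factors.** Rule (3) divides the budget among $\kappa_t$ thresholds, and Corollary 3 loses a factor $\log T$. We do not know the exact logarithmic dependence.

**Short horizons.** Theorem 1 holds for all $H$, but the lower bounds need (2). For shorter horizons, the optimal rate may be smaller.

**Stationary dynamics.** Lemma 9 relies on separate samples for each step $h$. It does not give the further savings that may be possible when all steps share one kernel.

## References

- Awerbuch, B., Bartal, Y., Fiat, A., and Rosén, A. Competitive non-preemptive call control. *SODA*, 1994.
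- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Efroni, Y., Merlis, N., Saha, A., and Mannor, S. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021. arXiv:2102.03400.
- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Howard, R. A. and Matheson, J. E. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Kong, D. and Yang, L. F. Provably feedback-efficient reinforcement learning via active reward learning. *NeurIPS*, 2022.
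- Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- Merlis, N., Efroni, Y., and Mannor, S. Query-reward tradeoffs in multi-armed bandits. arXiv:2110.05724, 2021.
- Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- Zamir, G., Boone, V., Zurek, M., and Chen, Y. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
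- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

## A Lower Bounds

### A.1 A Basic Inequality

The following change-of-measure bound is standard (see Garivier et al., 2019).

**Lemma 5.** *Consider $k\ge2$ sources of independent Bernoulli observations. Under $\mathbb P_0$ they all have mean $p$. The environment of $\mathbb P_j$ differs only in that source $j$ has mean $p+\epsilon$. Suppose the agent takes at most $n$ observations from these sources, and $\mathrm{kl}(p,p+\epsilon)\le k/(8n)$. If $Z_1,\dots,Z_k\ge0$ are functions of its history with $\sum_jZ_j\le1$, then $\frac1k\sum_j\mathbb E_jZ_j\le\frac34$.*

*Proof.* Let $n_j$ count the observations of source $j$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)=\mathbb E_0[n_j]\,\mathrm{kl}(p,p+\epsilon)$. By the inequalities of Pinsker and Jensen,
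$$\frac1k\sum_j\mathbb E_jZ_j\le\frac1k+\sqrt{\frac{n\,\mathrm{kl}(p,p+\epsilon)}{2k}}\le\frac12+\frac14.\qquad∎$$

We will use $\mathrm{kl}(0,\epsilon)\le2\epsilon$ and $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$, both valid for $\epsilon\le\frac14$.

### A.2 The Building Block

Let $d=\lceil\log_AS\rceil$ and label the actions $0,\dots,A-1$. There are $S-2$ working states $0,\dots,S-3$ and two special states, *on* and *off*. A *block* consists of $D\ge2d$ consecutive steps:

- At its first step, action $a$ leads from any state to $a\bmod(S-2)$.
- At steps $2,\dots,d$, action $a$ leads from a working state $s$ to $(As+a)\bmod(S-2)$.
- At steps $d+1,\dots,D$, action $0$ leaves a working state unchanged. Each other action at a working state is a *leaf* and leads to *off*.
- After the first step, the special states are absorbing.

Outside blocks, every action leaves the state unchanged. Since $A^d\ge S$, the agent can reach any leaf of its choice. A path contains at most one leaf of each block. The number of leaves in a block is
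$$N=(S-2)(A-1)(D-d)\ge\max\{2,\ SAD/8\}.$$

### A.3 Proofs of the Lower Bounds

*Proof of Proposition 1.* Use one block of length $D=H-m\ge3H/4$, so that $N\ge X/16$. Modify the leaves so that they lead to *on* with probability $\frac12$ and to *off* otherwise. For one special leaf, this probability is $\frac12+\epsilon$. In each of the last $m$ steps, action $0$ in state *on* pays $1$. All other rewards vanish, so the MDP is in $\mathcal M(m,L)$.

An episode that misses the special leaf has regret at least $m\epsilon$. Take $\epsilon=\min\{\frac14,\sqrt{X/(512T)}\}$, so that $4\epsilon^2\le N/(8T)$. Apply Lemma 5 with $k=N$, $n=T$, and $Z_j$ the fraction of episodes that take leaf $j$. For some special leaf, the expected regret is at least $m\epsilon T/4$, which implies the claim. ∎

*Proof of Proposition 2.* We may assume $B>0$. Use $m$ consecutive blocks of length $D=\lfloor H/m\rfloor$, so that $mN\ge X/16$. In each block, designate $k\ge2$ leaves with Bernoulli$(p)$ rewards, and raise the mean of one of them to $p+\epsilon$. These special leaves are chosen uniformly and independently across blocks. All other rewards vanish. Missing a special leaf costs at least $\epsilon$ per block and episode.

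We claim that
$$\mathrm{kl}(p,p+\epsilon)\le\frac{km}{64B}\quad\Longrightarrow\quad\mathbb E[\mathrm{Reg}(T)]\ge\frac{m\epsilon T}8,\tag{6}$$
where the expectation includes the choice of special leaves.

Put $n=8B/m$. Let $E_i$ be the event that more than $n$ queries are made in block $i$, and let $W_i$ be the fraction of episodes that take the special leaf of block $i$. Consider a modified agent that skips every query that would take its count in block $i$ above $n$, and proceeds as if the answer were $0$. It coincides with the original agent outside $E_i$.

Apply Lemma 5 to the modified agent, conditionally on the special leaves of the other blocks. This gives $\mathbb EW_i\le\frac34+\mathbb P(E_i)$. At most $m/8$ of the events $E_i$ can occur together, so $\sum_i\mathbb EW_i\le7m/8$. This proves (6).

We apply (6) in two ways.

- **Locating rewards.** Take $k=N$, $p=0$ and $\epsilon=\min\{\frac14,X/(2048B)\}$. There are $m\le L$ rewarding triples.
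- **Comparing rewards.** Take $k=\min\{N,\lfloor L/m\rfloor\}$, $p=\frac12$ and $\epsilon=\min\{\frac14,\sqrt{L/B}/64\}$. Here $k\ge2$, and the number $km$ of rewarding triples lies in $[L/16,L]$.

Both choices satisfy the condition in (6). The larger value of $\epsilon$ is at least $2^{-12}\min\{1,\sqrt{L/B}+X/B\}$. ∎

## B Analysis of ST-CBM

**Notations for the proof.** We draw all samples in advance. Each triple $x$ has an i.i.d. sequence of next states and an i.i.d. sequence of rewards, and all these sequences are independent. The $i$-th visit to $x$ reveals its $i$-th next state, and the $i$-th query reveals its $i$-th reward. This does not change the law of the interaction. Let $\hat P^{(j)}(\cdot|x)$ be the empirical law of transition batch $j$.

A triple is visited at most once per episode. Batch $j$ is the last complete batch while the sample count lies in $[2^{j+1}-1,\,2^{j+2}-2]$. With $J=\lfloor\log_2T\rfloor\le\ell_T/2$, this has two consequences.

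**(F1)** In episodes $1,\dots,T$, only batches $j<J$ are used. Transition batch $j$ of $x$ is in use during at most $2^{j+1}$ visits to $x$, and at most one visit occurs with no batch. The same holds for reward batches and queries.

**(F2)** A query of $x$ in episode $t$ is among the first $4n_t^q(x)$ queries of $x$.

Finally, set
$$\theta_t=\min\{\eta_t,\,1/(3\rho)\},\qquad F_{t,h}=\theta_tV_h^*\in[0,\tfrac13].$$

### B.1 The First Good Event: Concentration

**Lemma 6.** *With probability at least $1-\delta/2$, the following hold for all $t$ and all $x=(s,a,h)$:*
$$|\hat r_t(x)-r(x)|\le w_t(x)\le\sigma(x)\sqrt{\frac{2\ell_t}{n_t^q(x)}}+\frac{8\ell_t}{n_t^q(x)},\tag{7}$$
$$PF_{t,h+1}(x)\le\log\hat P_te^{F_{t,h+1}}(x)+\frac{4\ell_t}{n_t(x)}.\tag{8}$$
*We call this event $\mathbb G_1$.*

*Proof.* Each claim is trivial when the relevant size equals $1$. Fix $t$, $x$ and a batch of size $n\ge2$, and write $\ell=\ell_t$.

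For a reward batch, apply Lemma 13 and use $n-1\ge n/2$. Except with probability $5e^{-\ell}$, the first inequality of (7) holds and $\sqrt{\hat v}\le\sigma(x)+2\sqrt{\ell/n}$. The latter gives the second inequality, since $5+2\sqrt2\le8$.

For a transition batch, also fix a value in $[H]$ for $M_t$. This determines a non-random function $f=F_{t,h+1}$. The function $\varphi(z)=\exp((1-e^z)/2)$ has $\varphi''(z)=\frac14e^z(e^z-2)\varphi(z)$, so it is concave on $[-\frac13,\frac13]$. Hence $\mathbb E\,\varphi(f(s')-Pf(x))\le\varphi(0)=1$ for $s'\sim P(\cdot|x)$.

Multiplying over the batch gives
$$\mathbb E\,e^{n(1-u)/2}\le1,\qquad\text{where }u=e^{-Pf(x)}\,\hat P^{(j)}e^f(x).$$
By Markov's inequality, $1-u\le2\ell/n$ except with probability $e^{-\ell}$. Since $u\ge e^{-1/3}>\frac12$, we get $-\log u\le(1-u)/u\le4\ell/n$, which is (8).

At most $t$ batch indices are possible in episode $t$. The total failure probability is therefore at most $\sum_tXt(5+H)e^{-\ell_t}\le\delta/2$. ∎

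We record one consequence. On $\mathbb G_1$, for every $0<\lambda\le\eta_t$,
$$\lambda|\hat r_t(x)-r(x)|\le\gamma_t\eta_t\hat r_t(x)+\frac{4\ell_t\mathbf 1\{x\in\mathcal Q_t\}}{n_t^q(x)}+\lambda\tau_t\mathbf 1\{x\in\mathcal L\}.\tag{9}$$
Indeed, for $x\notin\mathcal Q_t$ the error $|\hat r_t(x)-r(x)|$ is at most $\tau_t$, and it is zero if $x\notin\mathcal L$. For $x\in\mathcal Q_t$, rewards in $[0,1]$ satisfy $\hat v_t\le2\hat r_t$, so
$$w_t\le2\sqrt{\frac{\hat r_t\ell_t}{n_t^q}}+\frac{5\ell_t}{n_t^q}\le\gamma_t\hat r_t+\frac{2\ell_t}{\gamma_tn_t^q}.$$
Now multiply by $\eta_t\le\gamma_t$.

### B.2 The Threshold Matches the Budget

**Lemma 7.** *On $\mathbb G_1$, for all $t$,*
$$\tau_t\le\min\Big\{1,\ 12\sqrt{\Sigma\ell_t/\tilde B(t)}+129X\ell_t/\tilde B(t)\Big\}.$$

*Proof.* We may assume $B(t)>0$. Suppose $x$ was queried in an episode $k<t$ with $w_k(x)\ge\epsilon$. By (7), $n_k^q(x)\le8\sigma^2(x)\ell_t/\epsilon^2+16\ell_t/\epsilon$. By (F2),
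$$C_t(\epsilon)\le\frac{32\Sigma\ell_t}{\epsilon^2}+\frac{64X\ell_t}\epsilon.$$

If $\tau_t=2^{-\lfloor\kappa_t\rfloor}$, then $\tau_t\le2/(2+B(t))\le2/\tilde B(t)$ and we are done. Otherwise, $\tau_t/2$ is an unaffordable threshold. This includes the case $\tau_t=1$. Therefore
$$\tilde B(t)<H+C_t(\tau_t/2)\le\frac{128\Sigma\ell_t}{\tau_t^2}+\frac{129X\ell_t}{\tau_t}.$$
The claim follows because $\tau^2\le p+q\tau$ implies $\tau\le\sqrt p+q$ for $p,q\ge0$. ∎

### B.3 Approximate Optimism

For $c>0$, define $\psi_c(z)=e^z-1$ for $z\le c$, and $\psi_c(z)=e^{2c}-1$ for $z>c$. Note that $\psi_{1/3}<1$ and $\psi_1<8$. The two facts we need about $\psi_c$ are Lemmas 11 and 12 in Appendix C.

**Lemma 8.** *On $\mathbb G_1$, for all $t$ and $s$,*
$$\theta_tV_1^*(s)\le U_{t,1}(s)+9\gamma_t^2+8\theta_tm\tau_t.$$

*Proof.* We drop the index $t$. Let $\pi^*$ be an optimal policy, and let $\hat{\mathbb E}$ denote expectation over its trajectory from $s$ under $\hat P$. Put $g=\theta r+4\ell/n$.

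The Bellman equation and (8) give $F_h(s')\le g(x)+\log\hat Pe^{F_{h+1}}(x)$ for every $x=(s',\pi_h^*(s'),h)$. By Lemma 11(ii),
$$\theta V_1^*(s)\le\hat{\mathbb E}\,\psi_{1/3}(g(\omega)).$$

Fix a path $\omega$ of $\hat P$ and let $u=\eta\hat r(\omega)$. By (4), $u\le\gamma$. Summing (9) with $\lambda=\theta$ along $\omega$ gives
$$g(\omega)\le u+\big(\gamma^2+b(\omega)+\theta m\tau\big).$$
Lemma 12 and the bound $\psi_{1/3}<1$ now yield
$$\psi_{1/3}(g(\omega))\le\min\{1,\ \eta\hat r(\omega)+8b(\omega)\}+9\gamma^2+8\theta m\tau.$$
By (5) and Lemma 11(i), the $\hat{\mathbb E}$-expectation of the minimum is at most $U_1(s)$. ∎

### B.4 The Second Good Event: Exploration Cost

For $x=(s,a,h)$ and a trajectory $\omega$, define
$$\beta_t(x)=\big[\hat P_tU_{t,h+1}(x)-\log Pe^{U_{t,h+1}}(x)\big]_+,$$
$$Y_t(\omega)=\min\big\{1,\ 9b_t(\omega)+\beta_t(\omega)+\mathbf 1\{\hat r_t(\omega)>M_t\}\big\}.$$
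Both functions are determined by $\mathcal F_{t-1}$. Let $\bar Y_t=\mathbb E[Y_t(\omega_t)\mid\mathcal F_{t-1}]$.

**Lemma 9.** *With probability at least $1-\delta/2$, we have $\sum_{t\le T}\bar Y_t\le225X\ell_T^2$ for all $T\ge2$. We call this event $\mathbb G_2$.*

*Proof.* Fix $T\ge2$. The main difficulty is that $U_t$ depends on the samples that form $\hat P_t$. Adapting the profile argument of Zhang et al. (2024), we list in advance all the plans that could be computed.

**Listing the plans.** A *schedule* $\Gamma$ is a word over the $2X$ letters $\mathcal X\times\{\text{transition},\text{reward}\}$ in which each letter occurs $J$ times. There are at most $(2X)^{2XJ}$ schedules. A prefix of $\Gamma$ specifies how many batches of each kind are complete at each triple.

A *setting* $\iota$ consists of a prefix length, an index $t\le T$, a scale $M\in[H]$, and an integer $q\in\{0,\dots,X\}$. The number of settings is
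$$I=(2XJ+1)TH(X+1)\le6X^3T^2.$$

Let $U^{\Gamma,\iota}$ solve (5) with these batches, this $t$ and this $M$, where $\mathcal Q$ consists of the $q$ widest triples and ties are broken in a fixed order. For fixed $\Gamma$ and $\iota$, the function $U^{\Gamma,\iota}_{h+1}$ depends only on the reward samples and on the transition samples of steps after $h$.

In the actual run, list the batches completed in episodes $1,\dots,T-1$ in chronological order, and extend this list to a schedule $\Gamma^*$. Each $\mathcal Q_t$ is empty or an upper level set of $w_t$. Hence every $U_t$ with $t\le T$ equals $U^{\Gamma^*,\iota}$ for some $\iota$.

**A union bound over schedules.** For $x=(s,a,h)$ and $j<J$, let
$$\xi^\Gamma_{x,j}=2^j\max_\iota\big[\hat P^{(j)}U_{h+1}^{\Gamma,\iota}(x)-\log Pe^{U_{h+1}^{\Gamma,\iota}}(x)\big]_+.$$
For a fixed function $f$, the variable $\exp\big(2^j[\hat P^{(j)}f(x)-\log Pe^f(x)]\big)$ has mean exactly $1$.

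Condition on all reward samples and on the transition samples of steps after $h$. The variables $\xi^\Gamma_{x,j}$ of step $h$ are then independent, because they use disjoint batches. Each $e^{\xi^\Gamma_{x,j}}$ has conditional mean at most $1+I$. The variables of later steps are fixed by the conditioning. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\sum_{x,j}\xi^\Gamma_{x,j}\Big)\le(1+I)^{XJ}.$$

Apply Markov's inequality and a union bound over $\Gamma$. Except with probability $e^{-\ell_T}$, every schedule satisfies
$$\sum_{x,j}\xi^\Gamma_{x,j}\le XJ\log\big(4X^2(1+I)\big)+\ell_T\le3XJ\ell_T,$$
where we used $4X^2(1+I)\le28X^5T^2\le e^{2\ell_T}$.

**Summing along the observed trajectories.** If $x$ has no transition batch, then $\beta_t(x)=0$. If it uses batch $j$, then $\beta_t(x)\le2^{-j}\xi^{\Gamma^*}_{x,j}$. By (F1),
$$\sum_{t\le T}\beta_t(\omega_t)\le2\sum_{x,j}\xi^{\Gamma^*}_{x,j}\le3X\ell_T^2.$$
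Every visited triple in $\mathcal Q_t$ is queried, so (F1) also gives
$$\sum_{t\le T}b_t(\omega_t)\le8\ell_TX(1+2J)\le12X\ell_T^2.$$
Finally, $\hat r_t(\omega_t)>M_t$ forces $M_{t+1}\ge M_t+1$, which happens at most $\rho\le X$ times. Altogether, $\sum_{t\le T}Y_t(\omega_t)\le112X\ell_T^2$.

**Passing to conditional means.** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\bar Y_t/2-Y_t(\omega_t))$ is a supermartingale. By Ville's maximal inequality, except with probability $\delta/4$,
$$\sum_{t\le T}\bar Y_t\le2\sum_{t\le T}Y_t(\omega_t)+2\log(4/\delta)\qquad\text{for all }T.$$
The lemma follows because $2\log(4/\delta)\le X\ell_T^2$ and $\sum_Te^{-\ell_T}\le\delta/4$. ∎

### B.5 Proof of Theorem 1

**Lemma 10 (Regret of One Episode).** *On $\mathbb G_1$, for all $t$,*
$$V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\le11\rho\gamma_t+9m\tau_t+8\rho\bar Y_t/\gamma_t.$$

*Proof.* We drop the index $t$ and write $s=s_{t,1}$. Put $g=\eta\hat r+8b+\beta$. By (5) and the definition of $\beta$, we have $U_h(s')\le g(x)+\log Pe^{U_{h+1}}(x)$ for every $x=(s',\pi_h(s'),h)$. Lemma 11(ii) gives
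$$U_1(s)\le\mathbb E\,\psi_1(g(\omega)),$$
where $\omega$ is generated from $s$ by $\pi$ and the true kernel $P$.

We claim that every such trajectory satisfies
$$\psi_1(g(\omega))\le\min\{\gamma,\ \eta r(\omega)+\gamma^2+\eta m\tau\}+\gamma^2+8Y(\omega).\tag{10}$$
If $Y(\omega)=1$, this holds because $\psi_1<8$. Otherwise, $\hat r(\omega)\le M$, so $u=\eta\hat r(\omega)\le\gamma$ and $Y(\omega)=9b(\omega)+\beta(\omega)$. Lemma 12 gives
$$\psi_1(g(\omega))\le u+\gamma^2+64b(\omega)+8\beta(\omega).$$
Summing (9) with $\lambda=\eta$ gives $u\le\eta r(\omega)+\gamma^2+b(\omega)+\eta m\tau$. The two bounds on $u$ prove (10).

Taking expectations in (10) and using Lemma 8, we obtain
$$\theta V_1^*(s)\le\min\{\gamma,\ \eta V_1^\pi(s)+\gamma^2+\eta m\tau\}+10\gamma^2+8\theta m\tau+8\bar Y.$$

**Case $\theta=\eta$.** Use the second term of the minimum and divide by $\eta\ge\gamma/\rho$. This gives the claim.

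**Case $\theta=1/(3\rho)$.** Use the first term of the minimum and $V_1^\pi\ge0$. Since $\gamma\le\frac16$, the regret is at most
$$3\rho(\gamma+10\gamma^2+8\bar Y)+8m\tau\le8\rho\gamma+8m\tau+4\rho\bar Y/\gamma.\qquad∎$$

*Proof of Theorem 1.* The budget is respected by Lemma 4. We work on $\mathbb G_1\cap\mathbb G_2$, which has probability at least $1-\delta$.

If $\ell_T\sqrt{X/T}>\frac16$, then $\mathrm{Reg}(T)\le\rho T\le6\rho\ell_T\sqrt{XT}$.

Otherwise, $T\ge2$ and $\gamma_T=\ell_T\sqrt{X/T}$. The sequence $\gamma_t$ is non-increasing, because $\log(8Xt/\delta)>2$ for all $t\ge1$. By Lemmas 9 and 10,
$$\begin{aligned}\mathrm{Reg}(T)&\le11\rho\sum_{t\le T}\ell_T\sqrt{X/t}+\frac{8\rho}{\gamma_T}\cdot225X\ell_T^2+9m\sum_{t\le T}\tau_t\\&\le1822\,\rho\,\ell_T\sqrt{XT}+9m\sum_{t\le T}\tau_t.\end{aligned}$$
Lemma 7 bounds the last sum and completes the proof. ∎

## C Useful Results

**Lemma 11 (Unrolling).** *Fix a kernel $P'$, which may end the episode early, a deterministic policy $\pi$, a function $g\ge0$ on $\mathcal X$, and functions $f_h:\mathcal S\to[0,c]$ with $f_{H+1}=0$. Write $x=(s,\pi_h(s),h)$, and let $\omega$ be the trajectory of $\pi$ under $P'$ from $s_1$.*

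*(i) If $f_h(s)\ge\min\{c,\ g(x)+P'f_{h+1}(x)\}$ for all $s,h$, then $f_1(s_1)\ge\mathbb E\min\{c,g(\omega)\}$.*

*(ii) If $f_h(s)\le g(x)+\log P'e^{f_{h+1}}(x)$ for all $s,h$, then $f_1(s_1)\le\mathbb E\,\psi_c(g(\omega))$.*

*Proof.* We treat the end of the episode as an absorbing state at which $f$ and $g$ vanish.

(i) This follows by backward induction on $h$. The induction step uses the fact that, for $Z\ge0$,
$$\min\{c,\ g(x)+\mathbb E\min\{c,Z\}\}\ge\mathbb E\min\{c,\ g(x)+Z\},$$
which holds by concavity of the minimum and $g(x)\ge0$.

(ii) Let $G_h=\sum_{i<h}g(x_i)$. By assumption, $Z_h=\exp(G_h+f_h(s_h))$ is a submartingale. Let $h^*$ be the first $h\le H$ with $G_{h+1}>c$, or $H+1$ if there is none. This is a stopping time, since $G_{h+1}$ is determined by $s_1,\dots,s_h$.

If $g(\omega)\le c$, then $Z_{h^*}=e^{g(\omega)}$. Otherwise, $G_{h^*}\le c$ and so $Z_{h^*}\le e^{2c}$. Optional stopping gives
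$$1+f_1(s_1)\le Z_1\le\mathbb EZ_{h^*}\le1+\mathbb E\,\psi_c(g(\omega)).\qquad∎$$

**Lemma 12.** *Let $c\in\{\frac13,1\}$, $0\le u\le\frac16$, $y\ge0$ and $0\le z\le u+y$. Then $\psi_c(z)\le u+u^2+8y$.*

*Proof.* If $z\le c$, then $e^z-1\le(e^u-1)+e[z-u]_+\le u+u^2+ey$. If $z>c$, then $8y>8(c-\frac16)>e^{2c}-1$ for both values of $c$. ∎

**Lemma 13 (Maurer and Pontil, 2009, Theorems 4 and 10).** *Let $\hat r$ and $\hat v$ be the mean and unbiased sample variance of $n\ge2$ i.i.d. variables in $[0,1]$ with mean $r$ and variance $\sigma^2$. For every $\ell>0$,*
$$\mathbb P\Big(|\hat r-r|>\sqrt{\frac{2\hat v\ell}n}+\frac{7\ell}{3(n-1)}\Big)\le4e^{-\ell},\qquad\mathbb P\Big(\sqrt{\hat v}>\sigma+\sqrt{\frac{2\ell}{n-1}}\Big)\le e^{-\ell}.$$
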